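# A Dichotomy for the Critical Point Resolution of Smooth Unit-Variance Gaussian Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a $C^\infty$ Gaussian field with unit variance and nondegenerate gradient on a compact connected $D$-manifold $S$, possibly with boundary. Let $R$ be the smallest distance between two of its critical points. We show that either $\mathbb P[R<\delta]$ has exact order $\delta^2$ as $\delta\to0$, or $R$ is almost surely bounded below by a positive constant. The second case occurs exactly when an explicit integral of squared third derivatives vanishes, and it confines $G$ to a space of dimension at most $(D+1)(D+2)/2$. When $S$ has no boundary and distinct points have correlation less than one, it occurs exactly when the expected number of critical points equals the sum of the mod 2 Betti numbers. If $G$ is also centred, this means that $G$ is a random height function on a taut submanifold of a sphere.

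## 1 Introduction

Maullin-Sapey and Davenport [15] ask when the numbers of maxima, minima and saddles of $f_n$ converge to those of a limit $f$. For $C^1$ convergence, their answer rests on *bounded critical point resolution*: the critical points of $f_n$ must stay a fixed distance apart. In their probabilistic Theorem 6, this becomes the hypothesis

$$(H_3)\qquad \sum_n\mathbb P^*[R(\hat G_n)<\delta]<\infty\quad\text{for some }\delta>0,$$

where $R$ is the smallest distance between critical points. They point to central limit theorems as the usual source of the limit, and to interpolation of lattice data as a setting for $(H_3)$.

A Morse limit of such a sequence inherits its resolution. We therefore ask: **which Gaussian fields have bounded critical point resolution?** Some do. The critical points of a random quadratic form on a sphere are eigenvectors, so any two are orthogonal or antipodal.

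We answer the question for $C^\infty$ fields with unit variance, nondegenerate gradient and arbitrary smooth mean on a compact connected manifold. Theorem 3 shows that there is a gap: if $\mathbb P[R<\delta]=o(\delta^2)$, then this probability is zero for small $\delta$. One explicit number $\kappa\ge0$ decides which case occurs. Theorem 4 gives a topological criterion when the manifold has no boundary and distinct points have correlation less than one. In geometric terms, a closed connected smooth submanifold of a sphere is taut if and only if the critical points of its Morse height functions are uniformly separated.

Earlier work on close critical points computes the two-point correlation function near the diagonal. This was done for stationary isotropic fields by Beliaev, Cammarota and Wigman [5], Azaïs and Delmas [2], and Ladgham and Lachièze-Rey [13]. Such a calculation gives the order $\delta^2$, and Lemma 4 extends it to fields without symmetry. It does not say what happens when the leading coefficient vanishes.

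That case leads to the geometry of taut and Dupin submanifolds. Ozawa [16] proved that distance functions on taut submanifolds are Morse–Bott, and Wiesendorf [17] proved the converse. Following a sketch of Pinkall, Cecil, Chi and Jensen [8] proved that proper Dupin hypersurfaces are algebraic; see also Chi [10]. Wiesendorf [18] recently established analyticity and, in the compact embedded case, tautness of smooth Dupin submanifolds. Our dimension bound corresponds to Kuiper's bound for tight immersions [12].

We claim no novelty for these links between the Dupin condition, analyticity and tautness. The new step is Theorem 1, which turns the absence of the simplest degeneracy, the fold, into uniform separation. The Morse–Bott property does not give this directly, because the neighbourhoods it supplies depend on the function. We also prove the form of analyticity that we need, which allows a mean, a boundary and an infinite-dimensional ambient space.

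Section 2 fixes notation. Section 3 develops the deterministic theory, and Section 4 gives the probabilistic results, with explicit classifications of the stationary and spherical cases. Section 5 discusses the assumptions. Supporting lemmas are in Appendix A, and the main cited theorems are in Appendix B.

## 2 Notation

Throughout, $S$ is a compact connected $C^\infty$ manifold of dimension $D\ge1$, possibly with boundary. We write $q_D=(D+1)(D+2)/2$ for the dimension of the space of 2-jets at a point, and $\beta(S)$ for the sum of the mod 2 Betti numbers. The Hessian of $f$ is $H_f$, and its number of critical points is $N_C(f)$.

### 2.1 Gaussian Fields

**Assumption 1 (Standardized Smooth Field).** $G$ is a Gaussian field on $S$ whose paths are $C^\infty$ up to the boundary. For every $x$, $\operatorname{Var}G(x)=1$ and $dG(x)$ has nonsingular covariance.

Let $\mu$ be the mean and $K$ the covariance. We give $S$ the Riemannian metric $g(v,w)=\operatorname{Cov}(dG(v),dG(w))$, as in [1]. Let $R(f)$ be the infimum of the distances between distinct critical points of $f$, with $\inf\emptyset=\infty$. Let $N_\delta(f)$ count the critical points that have another at distance less than $\delta$.

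**Definition 1 (Bounded Resolution).** $G$ has *bounded resolution* if, for some $\delta_0>0$, we have $R(G)\ge\delta_0$ almost surely.

Let $\mathcal H\subset C^\infty(S)$ be the reproducing kernel Hilbert space of $K$, and put
$$V=\mathcal H+\mathbb R\mu .$$
The map $\varphi(x)=K_x:=K(x,\cdot)$ is an isometric immersion of $S$ into the unit sphere of $\mathcal H$. Each $f\in\mathcal H$ is the height function $\langle f,\varphi\rangle$. Differentiating $|\varphi|^2=1$ gives
$$K_x(x)=1,\qquad \nabla K_x(x)=0,\qquad H_{K_x}(x)=-g. \tag{1}$$

We use two standard facts. Every $C^\infty$ neighbourhood of a member of $\mu+\mathcal H$ contains $G$ with positive probability [7, Theorem 3.6.1]. Almost surely, $G$ is Morse and has no critical point on $\partial S$ [3, Propositions 6.5 and 6.11].

### 2.2 Folds and Ample Families

**Definition 2 (Fold).** A critical point $x$ of $f$ is a *fold* if $\ker H_f(x)$ is a line $\mathbb Re$ and $D^3f(x)(e,e,e)\ne0$.

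This does not depend on the chart. A function is *Morse–Bott* if its critical set is locally a submanifold whose tangent space is the kernel of the Hessian. A fold is isolated and degenerate, so Morse–Bott functions have none.

**Definition 3 (Ample Family).** Let $F(u,p)$ be a smooth family of functions of $u\in\mathbb R^m$, with a finite-dimensional parameter $p$. Its *velocities* at $p_0$ are the functions $\ell_v=\partial_pF(\cdot,p_0)v$. It is *ample* at $(u_0,p_0)$ if:

1. the map $v\mapsto\nabla\ell_v(u_0)$ is onto;
2. some $\ell_{v_0}$ has zero gradient and positive definite Hessian at $u_0$.

The family is *fold-free* if none of its members has a fold.

Ampleness is an open condition. It is a version of the convexity condition for optical caustics [9]. Suppose a finite-dimensional space $W\subset\mathcal H$ contains $K_x$ and $D$ functions with independent differentials at $x$. By (1), the family $f+W$ is then ample at $(x,f)$ for every smooth $f$. Such a $W$ exists by Assumption 1.

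### 2.3 Taut and Dupin Submanifolds

A closed connected submanifold $M$ of Euclidean space is *taut* if each of its Morse squared distance functions has $\beta(M)$ critical points. If $M$ lies in a sphere about the origin, these functions are height functions plus constants.

A hypersurface is *proper Dupin* if its principal curvatures have constant multiplicities and each is constant along its own principal directions.

## 3 Theory

### 3.1 Folds and Flatness

We first recall the splitting lemma with parameters.

**Lemma 1 (Reduction).** *Let $0$ be a critical point of $F(\cdot,p_0)$. Write $u=(w,z)$, with $w$ in the kernel of the Hessian and $z$ in a complement. Let $z(w,p)$ be the local solution of $\partial_zF=0$, and put $\hat F(w,p)=F(w,z(w,p),p)$.*

*Near $(0,p_0)$, projection to $w$ is a bijection between the critical points of $F(\cdot,p)$ and $\hat F(\cdot,p)$. It preserves nullity, and folds correspond to folds. If $F$ is analytic or ample, so is $\hat F$.*

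*Proof.* The implicit function theorem gives $z(w,p)$, which is analytic if $F$ is. After a parameter-dependent change of the variable $z$, $F$ is $\hat F$ plus a nondegenerate quadratic form in $z$. This gives the correspondence. The velocities of $\hat F$ are those of $F$ restricted to the graph of $z(\cdot,p_0)$, and restriction preserves both conditions of Definition 3. ∎

**Lemma 2 (Stability of Folds).** *Suppose $F$ is ample at $(u_0,p_0)$ and $F(\cdot,p_0)$ has a fold at $u_0$. If $F_n\to F$ in $C^\infty$ near $(u_0,p_0)$, then for large $n$ there are $p_n\to p_0$ such that $F_n(\cdot,p_n)$ has a fold at $u_0$.*

*Proof.* Let $\lambda(p)$ be the simple eigenvalue near zero of the coordinate Hessian of $F(\cdot,p)$ at $u_0$. Consider the map $p\mapsto(\nabla F(u_0,p),\lambda(p))$. Its first component is a submersion at $p_0$. Its derivative along $v_0$ is $(0,H_{\ell_{v_0}}(e,e))\neq0$, where $e$ is a unit kernel vector. Hence the map is a submersion, and the corresponding maps for $F_n$ have zeros $p_n\to p_0$. The remaining conditions for a fold are open. ∎

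**Lemma 3 (Flatness).** *Let $F$ be ample and fold-free near $(0,p_0)$, and put $h=F(\cdot,p_0)$. If $\nabla h(0)=0$ and $H_h(0)=0$, then every derivative of $h$ of positive order vanishes at $0$.*

*Proof.* Suppose that $h_d$, of degree $d\ge3$, is the first nonconstant term in the Taylor series. Choose linear coordinates in which $H_{\ell_{v_0}}(0)=I$. The implicit function theorem gives a smooth map $p(t,a)$, with $t\in\mathbb R$ and $a\in\mathbb R^m$, such that
$$p(0,0)=p_0,\qquad \partial_tp(0,0)=v_0,\qquad \nabla F(0,p(t,a))=a.$$
Put $\Phi(u,t,a)=F(u,p(t,a))-F(0,p(t,a))$, and give $u,t,a$ the weights $1,d-2,d-1$. The Taylor series of $\Phi$ has no terms of weight less than $d$, and its part of weight $d$ is
$$\Phi_0=h_d(u)+\tfrac t2|u|^2+a\cdot u .$$
Hence $\epsilon^{-d}\Phi(\epsilon u,\epsilon^{d-2}t,\epsilon^{d-1}a)\to\Phi_0$ in $C^\infty$ on compact sets. The family $\Phi_0$ is ample everywhere. By Lemma 2, a fold of $\Phi_0$ will give a contradiction.

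Let $e$ maximize $|h_d|$ on the unit sphere. Changing all signs if necessary, assume $M=h_d(e)>0$. By homogeneity and maximality,
$$\nabla h_d(e)=dMe,\qquad H_{h_d}(e)\,e=d(d-1)Me,\qquad H_{h_d}(e)\le dM\,I\ \text{ on }e^\perp.$$
Thus $d(d-1)M$ is a simple eigenvalue. Take $t=-d(d-1)M$, and choose $a$ to make $e$ critical. The kernel of the Hessian is then $\mathbb Re$, and the third derivative along it is $d(d-1)(d-2)M\ne0$. This is a fold. ∎

### 3.2 Separation in Analytic Families

**Theorem 1 (No Collision without a Fold).** *Let $F$ be real analytic, ample and fold-free near $(u_0,p_0)$. Then there is a neighbourhood $U\times P$ of $(u_0,p_0)$ with the following property. If $p\in P$ and $F(\cdot,p)$ has a nondegenerate critical point in $U$, then it has no other critical point in $U$.*

*Proof.* Take $(u_0,p_0)=(0,0)$ and suppose the conclusion fails. Then the origin lies in the closure of the semianalytic set
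$$\{(p,x,y):\ \nabla F(x,p)=\nabla F(y,p)=0,\ \det H_{F(\cdot,p)}(x)\ne0,\ x\ne y\}.$$
By the curve selection lemma [14], there is an analytic arc $(p(s),x(s),y(s))$ through the origin that lies in this set for small $s>0$. Call an analytic, ample, fold-free family together with such an arc a *collision*. Among all collisions, choose one with the smallest number $m$ of variables $u$. Since $x(s)\ne y(s)$, we have $m\ge1$.

*Step 1: in every collision with $m$ variables, $F(\cdot,0)$ is constant.* The origin is a critical point. If its Hessian were nonzero, Lemma 1 would give a collision with fewer variables. So the Hessian vanishes, and Lemma 3 and analyticity prove the claim.

*Step 2: rescaling the parameter.* Subtracting a function of $p$, assume $F(0,p)=0$. By Step 1, $F(\cdot,0)=0$. For $s>0$, the function $F(\cdot,p(s))$ is not constant. Therefore
$$F(u,p(s))=s^j\psi(u,s)$$
for some $j\ge1$ and some analytic $\psi$ with $\psi(\cdot,0)\not\equiv0$ and $\psi(0,0)=0$. Define a family with parameters $(s,v)$ by
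$$\tilde F(u;s,v)=\psi(u,s)+\int_0^1\partial_pF\big(u,p(s)+\theta s^jv\big)v\,d\theta .$$
It is analytic near the origin, and for $s\ne0$ it equals $s^{-j}F(u,p(s)+s^jv)$.

At the origin, the velocities of $\tilde F$ in the $v$ directions are the velocities of $F$. So $\tilde F$ is ample, even with $s$ held fixed. Its members with $s\ne0$ have no folds, being multiples of members of $F$. By Lemma 2, applied as $s\to0$, neither do its members with $s=0$.

Thus $\tilde F$, with the arc $((s,0),x(s),y(s))$, is a collision with $m$ variables. Step 1 says that $\tilde F(\cdot;0,0)=\psi(\cdot,0)$ is constant, hence zero. This is a contradiction. ∎

### 3.3 Analyticity of Fold-Free Fields

Under Assumption 1, we call $G$ *fold-free* if no member of $\mu+\mathcal H$ has a fold in $\operatorname{Int}(S)$. In that case no member of $V$ has one. For $a\mu+f$ with $a\neq0$ and $f\in\mathcal H$, this follows by scaling. For $a=0$, apply Lemma 2 to the families $\epsilon\mu+f+W$ as $\epsilon\to0$.

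**Theorem 2 (Analytic Structure).** *Let $G$ satisfy Assumption 1 and be fold-free. Then:*

1. *A member of $V+\mathbb R$ whose 2-jet vanishes at an interior point is zero. In particular, $\dim(V+\mathbb R)\le q_D$.*
2. *Every point of $S$ has a chart, with coordinates in $\mathcal H$, in which $V$ extends to an analytic, ample, fold-free family on an open ball of $\mathbb R^D$.*
3. *Every member of $V$ is Morse–Bott on $\operatorname{Int}(S)$.*

*Proof.* *Step 1: finite dimension near generic points.* On an open dense subset of $\operatorname{Int}(S)$, the rank of the 2-jet map on $V+\mathbb R$ is locally constant. On a small connected chart in this subset, choose $f_1,\dots,f_r$ whose 2-jets form a basis of the image at every point. For $f\in V+\mathbb R$, there are smooth functions $a_i$ with
$$\partial^\alpha f(y)=\sum_i a_i(y)\,\partial^\alpha f_i(y),\qquad|\alpha|\le2 .$$
For fixed $y$, apply Lemma 3 to $f-\sum_i a_i(y)f_i$. It shows that the identity also holds for $|\alpha|=3$. Differentiation now gives $\sum_i da_i\,\partial^\alpha f_i=0$ for $|\alpha|\le2$, so the $a_i$ are constant. Consequently $\varphi$ maps this chart into a subspace $\mathbb R^N\subset\mathcal H$ with $N\le q_D$.

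*Step 2: a Dupin hypersurface.* On this chart put $f_p=\mu+\langle p,\varphi\rangle$, and consider the $N$-manifold
$$\mathcal N=\{(x,p):\nabla f_p(x)=0\}$$
with its projection $\pi$ to $\mathbb R^N$. The kernel of $d\pi$ is $\ker H_{f_p}(x)\times\{0\}$. Its Jacobian is $\det H_{f_p}(x)$ times a nonvanishing factor. Thus $f_p$ has a fold at $x$ exactly when $d\pi$ has a one-dimensional kernel along which the Jacobian has nonzero derivative.

By (1), any given point of the chart is a nondegenerate critical point of some $f_{p_0}$. Let $x(p)$ be its continuation and $c(p)=f_p(x(p))$ its critical value. Then $\nabla c(p)=\varphi(x(p))$ is a unit vector. Hence $Y=\{c=c(p_0)\}$ is a hypersurface with unit normal $\nu=\varphi\circ x$. The map $x(p)$ is a submersion and is constant in the direction $\nu$, so its restriction to $Y$ is a submersion too.

The flow $(x,p)\mapsto(x,p+t\varphi(x))$ preserves $\mathcal N$ and is transverse to the lift of $Y$. It gives a local diffeomorphism $Y\times\mathbb R\to\mathcal N$ that turns $\pi$ into
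$$(p,t)\mapsto p+t\nu(p).$$
This map has Jacobian $\prod_i(1-tk_i)$, where the $k_i$ are the principal curvatures of $Y$.

Suppose a simple $k_i$ had nonzero derivative along its principal direction. This would also happen at a nearby point with $k_i\neq0$, and $t=1/k_i$ would give a fold. For constant multiplicity at least two, the corresponding derivatives vanish by the Codazzi equation. Hence $Y$ is proper Dupin near each point of the open dense set where its multiplicities are locally constant.

*Step 3: polynomial relations of bounded degree.* Let $u=(u_1,\dots,u_D)$ be a chart with $u_i\in\mathcal H$, and let $f\in V$. The graph of $f$ in this chart is locally a linear image of the image of $(\varphi,\mu)$. Along $Y$ we have
$$(\varphi,\mu)(x(p))=\big(\nu(p),\ c(p_0)-\langle p,\nu(p)\rangle\big).$$
By Lemma 7, small proper Dupin pieces of $Y$ belong to a semialgebraic family depending only on $D$. Apply the right-hand side to these pieces, using both unit normals, and then take linear images in $\mathbb R^{D+1}$. By the Tarski–Seidenberg theorem, the resulting sets also belong to a fixed semialgebraic family. They have dimension at most $D$.

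Members of a fixed semialgebraic family are described by signs of boundedly many polynomials of bounded degree. A member with empty interior lies in the zero set of the product of those polynomials that are nonzero. Thus, near each point of a dense subset of the chart, $P(u,f)=0$ for some nonzero polynomial $P$ of degree at most $d(D)$. By Lemma 8, $f$ is analytic in $u$ near every point, and it extends analytically across boundary points.

*Step 4: statements 1 and 3.* These charts form an analytic atlas on the connected manifold $\operatorname{Int}(S)$. A member of $V+\mathbb R$ with zero 2-jet has zero Taylor series by Lemma 3, so it vanishes identically. At an interior critical point of $f\in V$, apply Lemma 1 and then Lemma 3. The reduced function is analytic with constant Taylor series, so it is constant. This is the Morse–Bott property.

*Step 5: statement 2.* Since $V$ is finite-dimensional, its members extend to a common ball. The identity $|\varphi|^2=1$ persists there. On a small ball, (1) and ampleness therefore persist too.

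Suppose an extended $f\in V$ has a fold at $y(0)$. Join this point to an interior point of $S$ by a segment $y(s)$, $0\le s\le1$. Fix an inner product on $V$, and let $f_s$ be the orthogonal projection of $f$ onto the functions critical at $y(s)$.

By Rellich's theorem [11, Chapter II, §6], $H_{f_s}(y(s))$ has analytic eigenvalues and eigenvectors relative to $g$. Let $\lambda(s)$ and $e(s)$ continue the zero eigenvalue and its eigenvector. The function $f_s+\lambda(s)K_{y(s)}$ is critical at $y(s)$, with $e(s)$ in the kernel of its Hessian. At $s=0$, the eigenvalue is simple and the third derivative along $e(s)$ is nonzero. By analyticity, both properties hold for all but finitely many $s$. This produces a fold in $\operatorname{Int}(S)$, a contradiction. ∎

## 4 Probabilistic Results

### 4.1 Close Pairs of Critical Points

Let $G_x$ denote $G$ conditioned on $G(x)=0$ and $\nabla G(x)=0$. Let $\lambda_j$ and $e_j$ be the eigenvalues and orthonormal eigenvectors of its Hessian at $x$. Let $T_j$ be its third derivative at $x$ along the geodesic with initial velocity $e_j$. Define
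$$\kappa=\frac1{4(2\pi)^{(D+1)/2}}\int_S e^{-|\nabla\mu(x)|^2/2}\;\mathbb E\Big[\sum_{j=1}^DT_j^2\,e^{-(\lambda_j-\mu(x))^2/2}\prod_{i\ne j}|\lambda_i-\lambda_j|\Big]\,d\mathrm{vol}(x).$$
Repeated eigenvalues contribute zero, so the choice of eigenvectors is immaterial.

**Lemma 4 (The Leading Coefficient).** *Under Assumption 1, $\kappa<\infty$ and $\mathbb EN_\delta(G)=\kappa\delta^2+o(\delta^2)$.*

*Proof.* The variables $G(x)$ and $\nabla G(x)$ are independent. Given $G(x)=t$ and $\nabla G(x)=0$, the field has the law of $f_t=G_x+tK_x$. Its Hessian at $x$ has eigenvalues $\lambda_j-t$.

Let $I_\delta$ be the set of $t$ for which $f_t$ has another critical point within $\delta$ of $x$. The Kac–Rice formula (Theorem 7) gives
$$\mathbb EN_\delta(G)=\frac1{(2\pi)^{(D+1)/2}}\int_Se^{-|\nabla\mu|^2/2}\;\mathbb E\int_{I_\delta}\prod_i|\lambda_i-t|\;e^{-(t-\mu(x))^2/2}\,dt\;d\mathrm{vol}(x).$$

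Put $L=\|G_x\|_{C^3}$. If $t\in I_\delta$, Taylor's formula for the gradient gives $\min_j|\lambda_j-t|\le C\delta(L+|t|)$. Since $|\lambda_j|\le CL$, for all $\delta$ below a deterministic constant we obtain
$$\min_j|\lambda_j-t|\le C'\delta L .$$
The inner integral is therefore at most $C''\delta^2L^{D+1}$. By Gaussian regression and Fernique's theorem, the moments of $L$ are bounded uniformly in $x$. We may thus divide by $\delta^2$ and take the limit for a fixed interior $x$ and a fixed sample $G_x$.

Values of $t$ near a repeated eigenvalue contribute $O(\delta^3)$. Near a simple $\lambda_j$, apply Lemma 1 in normal coordinates, with $w$ along $e_j$. The third derivative of $K_x$ along a geodesic from $x$ is $\langle\varphi,\varphi'''\rangle=0$. So the derivative of the reduced function is $w\chi(w,t)$, where
$$\chi(0,t)=\lambda_j-t,\qquad \partial_w\chi(0,\lambda_j)=T_j/2.$$
The other nearby critical points are therefore given by $t=\lambda_j+T_jw/2+O(w^2)$ with $w\ne0$. They lie at distance $|w|(1+o(1))$ from $x$.

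Apart from at most one point, this part of $I_\delta$ is an interval with endpoints $\lambda_j\pm|T_j|\delta/2+o(\delta)$. The integral of $|\lambda_j-t|$ over it is $T_j^2\delta^2/4+o(\delta^2)$. Summing over $j$ proves the formula. ∎

**Lemma 5 (The Effect of One Fold).** *Let $G$ satisfy Assumption 1 and not be fold-free. There is $c>0$ such that, for all small $\delta$, $G$ has two nondegenerate interior critical points within distance $\delta$ with probability at least $c\delta^2$. If $\partial S=\emptyset$, then also $\mathbb EN_C(G)>\beta(S)$.*

*Proof.* Let $f\in\mu+\mathcal H$ have a fold at an interior point $x$, with kernel vector $e$. Choose a unit vector $\ell\in\mathcal H$ with $d\ell_x(e)\ne0$.

For $h$ in a small $C^\infty$ neighbourhood $\mathcal U$ of $f$, reduce $h+t\ell$ to a function $\psi(w,t)$ of one variable $w$. Near the origin, $\psi_{www}$ and $\psi_{wt}$ are bounded away from zero. By the implicit function theorem, the nearby critical points form a curve
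$$t=t_*+a(w-w_*)^2\big(1+O(w-w_*)\big).$$
Here $(w_*,t_*)$ is small, $|a|$ is bounded above and away from zero, and all bounds are uniform on $\mathcal U$. Hence, for $t$ in a subinterval of $[-1,1]$ of length at least $c'\delta^2$, there are two nondegenerate critical points within distance $\delta$.

Write $G=G'+\xi\ell$, with $\xi$ standard normal and independent of $G'$, and put $\xi_0=\langle f-\mu,\ell\rangle$. The support of $G'$ contains $\mu+\ell^\perp$. So $h=G'+\xi_0\ell$ belongs to $\mathcal U$ with positive probability. The density of $t=\xi-\xi_0$ is bounded below on $[-1,1]$, which proves the first claim.

For the second, fix a closed ball in which $x$ is the only critical point of $f$. Let $\zeta$ be a cutoff supported in this ball and equal to one near $x$. Take $\mathcal U$ and $\delta$ small. On the event just constructed, choose a small $t'$ on the other side of $t_*$. Then $G+(t'-t)\zeta\ell$ has no critical point in the ball and agrees with $G$ outside it.

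The Morse inequalities now give $N_C(G)\ge\beta(S)+2$ with positive probability. They also give $N_C(G)\ge\beta(S)$ almost surely. ∎

### 4.2 The Dichotomy

**Theorem 3 (Resolution Dichotomy).** *Under Assumption 1, the following are equivalent:*

- *(a) $G$ has bounded resolution.*
- *(b) $\liminf_{\delta\to0}\delta^{-2}\,\mathbb P[R(G)<\delta]=0$.*
- *(c) $\kappa=0$.*
- *(d) $G$ is fold-free.*
- *(e) Every member of $V$ is Morse–Bott on $\operatorname{Int}(S)$.*

*If these hold, then $\dim(V+\mathbb R)\le(D+1)(D+2)/2$. Otherwise there are $c,C>0$ such that, for all small $\delta$,*
$$c\delta^2\le\mathbb P[R(G)<\delta]\le C\delta^2 .$$

*Proof.* Assume (d). Theorem 2 gives (e) and the dimension bound. It also lets us apply Theorem 1 at every point of the compact set
$$S\times\{f\in V:\|f\|=1\}.$$
A finite subcover gives $\delta_0>0$ with the following property: for every $f\in V$, each nondegenerate critical point is at least $\delta_0$ from every other critical point. Since $V$ is finite-dimensional, $G$ is almost surely a Morse function in $V$. This proves (a).

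Lemma 4 gives (a)⇒(c). Together with $\mathbb P[R(G)<\delta]\le\mathbb EN_\delta(G)$, it also gives (c)⇒(b) and the upper bound. Lemma 5 gives (b)⇒(d) and the lower bound. Finally, (e)⇒(d) because Morse–Bott functions have no folds. ∎

**Theorem 4 (Topological Characterization).** *Let Assumption 1 hold, and suppose that $\partial S=\emptyset$ and $K(x,y)<1$ for $x\ne y$. Then $G$ has bounded resolution if and only if*
$$\mathbb EN_C(G)=\beta(S).$$
*If $\mu=0$, this holds if and only if $\mathcal H$ is finite-dimensional and $\varphi(S)$ is taut.*

*Proof.* If $\mathbb EN_C(G)=\beta(S)$, then $G$ is fold-free by Lemma 5, so it has bounded resolution. This applies in particular when $\mu=0$ and $\varphi(S)$ is taut.

Conversely, suppose $G$ has bounded resolution. By Theorem 3, $V$ is finite-dimensional and its members are Morse–Bott. The condition on $K$ makes $\varphi$ an embedding, and Theorem 5 shows that $\varphi(S)$ is taut. So every Morse function in $\mathcal H$ has $\beta(S)$ critical points.

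It remains to pass from $\mathcal H$ to $V$. The set $\{(x,f)\in S\times V:\nabla f(x)=0\}$ is an analytic manifold of dimension $\dim V$. Its degenerate points form an analytic subset, which is nowhere dense by (1). The projection of this subset to $V$ is proper. Every nonempty fibre has positive dimension, by the Morse–Bott property.

Thus the non-Morse functions form a closed subanalytic subset of $V$ of codimension at least two. Its complement is connected, and $N_C$ is locally constant there. Hence $N_C(G)=\beta(S)$ almost surely. ∎

*Remark.* Every closed connected smooth submanifold $M$ of a unit sphere arises as $\varphi(S)$: take $S=M$ and $G(x)=\langle\xi,x\rangle$, with $\xi$ standard Gaussian. Nondegenerate critical points persist under perturbation, so Theorem 4 gives the characterization of tautness stated in the introduction. By Banchoff's classification of taut surfaces [4], a surface carrying a field of bounded resolution as in Theorem 4 must be a sphere, a projective plane or a torus.

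### 4.3 Examples and Limits of Empirical Processes

**Corollary 1 (Stationary and Isotropic Fields).** *Let $G$ satisfy Assumption 1.*

1. *Suppose $G$ is the restriction of a stationary field to a smooth compact connected domain in $\mathbb R^D$. It has bounded resolution exactly when the nonzero part of its spectral support is $\{\pm k_1,\dots,\pm k_D\}$ for a basis $k_1,\dots,k_D$.*
2. *Suppose $G$ is isotropic on $\mathbb S^D$, with $D\ge2$. It has bounded resolution exactly when its nonconstant part is a random spherical harmonic of degree one, or one of degree two.*

*In all other cases of these two types, $\mathbb P[R(G)<\delta]$ has exact order $\delta^2$.*

*Proof.* In case 1, bounded resolution forces the derivatives of $G$ at a point to span a finite-dimensional space. So polynomials span a finite-dimensional subspace of $L^2$ of the spectral measure, and this measure has finite support. The support contains a basis $k_1,\dots,k_D$, since the gradient is nondegenerate.

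Put $y_j=k_j\cdot(x-x_0)$, with $x_0$ interior. A further nonzero frequency $\sum_j\alpha_jk_j$ would give the nonzero function
$$\sin(\alpha\cdot y)-\sum_j\alpha_j\sin y_j\in\mathcal H.$$
Its 2-jet vanishes at $x_0$, contrary to Theorem 2. Conversely, the critical points of a sum of $D$ nonzero waves with independent frequencies form a translate of a fixed lattice.

In case 2, $\mathcal H$ is a sum of spaces of spherical harmonics. The degree-two space has dimension $q_D-1$, and those of higher degree are larger. The dimension bound leaves only the two stated possibilities. In these, distinct critical points are almost surely antipodal or orthogonal. ∎

The dimension bound also has a direct proof that needs only two derivatives.

**Lemma 6 (The $C^2$ Dimension Bound).** *Let Assumption 1 hold with $C^2$ paths in place of $C^\infty$ paths. If $\dim(V+\mathbb R)>q_D$, then for every $\delta>0$, $G$ has two nondegenerate interior critical points within distance $\delta$ with positive probability.*

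*Proof.* Suppose this probability is zero. Such a pair is stable under $C^2$ perturbation and scaling, so no $f\in V$ has one. Nor can a nondegenerate interior critical point have any other interior critical point $y$ within $\delta$. Adding a small multiple of $K_y$ would make both nondegenerate.

Let $f\in V+\mathbb R$ have zero 2-jet at an interior point $x$, and put $\rho=1-K_x$. Near $x$, the level sets $\{\rho=r\}$ with small $r>0$ are compact hypersurfaces. At an extremum $y$ of $f$ on one of them, $\nabla f(y)=t\nabla\rho(y)$ for some $t$. The function $f-t\rho$ is critical at both $x$ and $y$, and has Hessian $-tg$ at $x$. Hence $t=0$.

Identify these level sets by the flow of $\nabla\rho/|\nabla\rho|^2$. By the envelope theorem, the maximum and minimum of $f$ on them have zero one-sided derivatives in $r$. So $f$ vanishes near $x$. The set of interior points where the 2-jet of $f$ vanishes is thus open and closed, and $f=0$. This gives $\dim(V+\mathbb R)\le q_D$. ∎

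**Corollary 2 (Limits Allowed by $(H_3)$).** *Let $\hat G_n$ be $C^1$ random fields converging weakly in $C^1(S)$ to $G$.*

1. *If $G$ satisfies Assumption 1 and $\kappa>0$, then $\liminf_n\mathbb P^*[R(\hat G_n)<\delta]\ge c\delta^2$ for some $c>0$ and all small $\delta$.*
2. *If $G$ satisfies the hypotheses of Lemma 6, this limit inferior is positive for every $\delta>0$.*

*In both cases, $(H_3)$ fails.*

*Proof.* A nondegenerate interior critical point has gradient index $\pm1$, so every $C^1$-close function has a critical point nearby. A function with two such points within distance $\delta$ therefore lies in the $C^1$ interior of $\{R<\delta\}$. Apply the portmanteau theorem to this open set, and use Lemma 5 or Lemma 6. ∎

Conversely, if Assumption 1 holds and $\kappa=0$, the constant sequence $\hat G_n=G$ satisfies $(H_3)$. Theorem 3 therefore describes exactly the limits allowed by $(H_3)$ among the fields of Assumption 1.

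**Example 1 (Standardized Lattice Data).** Interpolate independent standard normal values at $n$ lattice points of $S$ by a smooth linear scheme, and divide by the pointwise standard deviation. The resulting space $\mathcal H$ has dimension $n$. If Assumption 1 holds and $n>q_D$, then $\mathbb P[R(G)<\delta]$ has order $\delta^2$, whatever the lattice spacing. In three dimensions, eleven data points suffice.

## 5 Discussion

Under Assumption 1, the probability of a close pair of critical points either decays quadratically or vanishes at a positive distance. The variance assumption cannot simply be dropped. On $[-1,1]$, let $G(x)=\xi_1x+\xi_2x^5$, with independent standard normal coefficients. Its gradient is nondegenerate, and its critical points solve $x^4=-\xi_1/(5\xi_2)$. So $\mathbb P[R(G)<\delta]$ has order $\delta^4$.

Two questions are not settled here. The constant $\delta_0$ comes from compactness, and we obtain no explicit value for it in general. Also, for $C^2$ fields we prove only the dimension bound, and we make no claim about Gaussian limits that are merely $C^1$.

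## Appendix A: Supporting Lemmas

A *semialgebraic family* is the collection of fibres of one semialgebraic set under a projection. A *Nash* function is a smooth semialgebraic function; see [6]. The next proof is the construction of Pinkall and of Cecil, Chi and Jensen [8], with its uniformity recorded.

**Lemma 7 (Uniform Algebraicity).** *For each $N$, there is a semialgebraic family that contains arbitrarily small relatively open neighbourhoods of every point of every smooth proper Dupin hypersurface in $\mathbb R^N$.*

*Proof.* Fix one of the finitely many lists $m_1,\dots,m_r$ of multiplicities. Consider local parametrizations $X$ of hypersurfaces whose ordered principal curvatures split into consecutive groups of these sizes, separated by gaps. This is an open semialgebraic condition on the 2-jet.

Let $\Pi_i$ be the orthogonal projection of $\mathbb R^N$ onto the sum of the principal spaces in the $i$th group. Put
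$$\eta_i=\frac1{m_i}\sum_a(D_{e_a}\Pi_i)e_a,$$
where $(e_a)$ is an orthonormal basis of its range. Both $\Pi_i$ and $\eta_i$ are Nash functions of the 3-jet of $X$. For $b\in\mathbb R^N$, define
$$A_{i,b}X=X+\frac{\Pi_ib+\frac12|\Pi_ib|^2\eta_i}{1+\frac14|\Pi_ib|^2|\eta_i|^2}.$$

Suppose the hypersurface is proper Dupin with the given multiplicities. Then $\eta_i$ is the mean curvature vector of the $i$th principal leaf. As $b$ varies, the formula gives the stereographic parametrization of the sphere or plane containing that leaf (Theorem 6). So for small $b$, the map $A_{i,b}X$ parametrizes a piece of the same hypersurface near $0$.

By the chain rule, $\Psi(b)=(A_{r,b}\cdots A_{1,b}X)(0)$ is a fixed Nash function of $b$ and the $3r$-jet of $X$ at $0$. It takes values in the hypersurface for small $b$. Its derivative at $b=0$ is $\sum_i\Pi_i$, the projection onto the tangent space. The images of small open balls are therefore the required neighbourhoods, with the jet and the radius as parameters. ∎

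**Lemma 8 (Continuation of Algebraic Relations).** *Let $\Omega\subset\mathbb R^D$ be a smooth $D$-dimensional submanifold with boundary, let $h\in C^\infty(\Omega)$, and fix $d$. Suppose that, near each point of a dense subset, $P(u,h(u))=0$ for some nonzero polynomial $P$ of degree at most $d$. Then, near every point, $h$ is the restriction of an analytic function.*

*Proof.* Let $I_x\subset\mathbb R[u,z]$ consist of the polynomials $P$ for which $P(u,h(u))$ has zero Taylor series at $x$. This is a prime ideal that meets $\mathbb R[u]$ only in zero.

If $x_n\to x$ and polynomials $P_n\in I_{x_n}$ of bounded degree converge to $P$, then $P\in I_x$. Normalizing the given relations, we see that $I_x$ has a nonzero element of degree at most $d$. By Gauss's lemma, $I_x$ is generated by an irreducible polynomial $P_x$. Its degree $e(x)$ is at most $d$, and it is lower semicontinuous by the same limiting argument.

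Let $A$ be the open set of points near which some nonzero polynomial relation holds. We first prove the conclusion at $x\in A$. We use the fact that a smooth function with nonzero Taylor series at $x$ is nonzero on a dense subset of a neighbourhood of $x$.

Write the relation as $P_x^kQ$ with $Q\notin I_x$. The fact just stated gives $P_x(u,h(u))=0$ near $x$. In particular, $I_y$ is locally constant on $A$. The Taylor series of $h$ at $x$ is algebraic, so it converges to an analytic function $\tilde h$ [6, §8.1]. Factor
$$P_x(u,z)=(z-\tilde h(u))\,Q_1(u,z).$$
The Taylor series of $Q_1(u,h(u))$ is that of $\partial_zP_x(u,\tilde h(u))$. It is nonzero because $\partial_zP_x$ is nonzero and has degree less than $e(x)$. Hence $h=\tilde h$ near $x$.

Suppose $A\ne\Omega$, and choose $x\notin A$ maximizing $e$ on $\Omega\setminus A$. On a small connected neighbourhood $U$ of $x$, semicontinuity gives $e=e(x)$ on $U\setminus A$. Each component of $U\cap A$ has a limit point $y\in U\setminus A$. The irreducible polynomial of that component lies in $I_y$, so it generates $I_y$. Thus $e=e(x)$ throughout $U$.

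On polynomials of degree at most $e(x)$, consider the linear map $J_y$ that sends $P$ to the $k$-jet of $P(u,h(u))$ at $y$. Choose $k$ so that $\ker J_x=\mathbb RP_x$. For nearby $y$, the kernel has dimension at most one and contains $P_y$. We may therefore choose $P_y$ smoothly in $y$.

Differentiate $J_yP_y=0$. Since the $(k+1)$-jet of $P_y(u,h(u))$ also vanishes at $y$, we get $J_y(\partial_{y_i}P_y)=0$. So the line $\mathbb RP_y$ is constant near $x$, and $x\in A$. This is a contradiction. ∎

## Appendix B: Cited Theorems

**Theorem 5 (Wiesendorf [17, Theorems A and B]).** *A closed connected smooth submanifold of Euclidean space is taut, with mod 2 coefficients, if and only if all of its squared distance functions are Morse–Bott.*

**Theorem 6 (Principal Leaves; see [8], Proposition 24 of the arXiv version).** *On a proper Dupin hypersurface, each principal distribution is integrable. Its leaves are open subsets of round spheres or affine subspaces of the same dimension.*

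**Theorem 7 (Weighted Kac–Rice Formula [3, Theorem 6.4]).** *Under Assumption 1, let $p_x$ be the density of $\nabla G(x)$. For every bounded Borel function $w$ on $S\times C^3(S)$,*
$$\mathbb E\sum_{\nabla G(x)=0}w(x,G)=\int_S\mathbb E\big[w(x,G)\,|\det H_G(x)|\;\big|\;\nabla G(x)=0\big]\,p_x(0)\,d\mathrm{vol}(x).$$

The cited formula is applied in charts and is stated for continuous weights. It extends to Borel weights because both sides define finite measures.

## References

1. R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.
2. J.-M. Azaïs and C. Delmas. Mean number and correlation function of critical points of isotropic Gaussian fields and some results on GOE random matrices. arXiv:1911.02300.
3. J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
4. T. Banchoff. The spherical two-piece property and tight surfaces in spheres. *J. Differential Geom.* 4, 1970.
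5. D. Beliaev, V. Cammarota and I. Wigman. No repulsion between critical points for planar Gaussian random fields. arXiv:1911.03455.
6. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
7. V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.
8. T. Cecil, Q.-S. Chi and G. Jensen. On Kuiper's question whether taut submanifolds are algebraic. *Pacific J. Math.* 234, 2008. arXiv:math/0512089.
9. Yu. V. Chekanov. Caustics in geometrical optics. *Funct. Anal. Appl.* 20, 1986.
10. Q.-S. Chi. Taut submanifolds are algebraic. arXiv:1102.1704.
11. T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1976.
12. N. H. Kuiper. Minimal total absolute curvature for immersions. *Invent. Math.* 10, 1970.
13. S. Ladgham and R. Lachièze-Rey. Local repulsion of planar Gaussian critical points. arXiv:2209.04150.
14. S. Łojasiewicz. Sur la géométrie semi- et sous-analytique. *Ann. Inst. Fourier* 43, 1993.
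15. T. J. Maullin-Sapey and S. Davenport. Regularity conditions for critical point convergence. arXiv:2507.01854.
16. T. Ozawa. On critical sets of distance functions to a taut submanifold. *Math. Ann.* 276, 1986.
17. S. Wiesendorf. Taut submanifolds and foliations. *J. Differential Geom.* 96, 2014. arXiv:1112.5965.
18. S. Wiesendorf. Analyticity and tautness of smooth Dupin submanifolds. arXiv:2610.04679.
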